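# Exact Approximation Thresholds for Parallel Machine Scheduling with Scenarios or Conflicts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jobs must be assigned to $m$ identical machines before it is known which of a given list of scenarios will occur, and the expected total weighted completion time is to be minimized. For every fixed $m\ge2$ we define a constant $\alpha_m$ by a Gaussian variational formula. We prove that randomized rounding of a semidefinite program (SDP) achieves every ratio above $\alpha_m$, and that every ratio below $\alpha_m$ is NP-hard under the Unique Games Conjecture (UGC). For two machines, $1.06<\alpha_2<1.0605$. If there are two machines and given pairs of jobs may not share a machine, the threshold in the same sense is $1.0954\ldots$, already for one scenario. If, in addition, each machine may take only half of the jobs, even the ratio $1.1$ is NP-hard under the UGC.

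**Key words.** Parallel machine scheduling, scenarios, capacity constraints, semidefinite programming, hardness of approximation.

## 1 Introduction

In scheduling under scenarios there are $n$ jobs, $m$ identical machines, and a list of scenarios with probabilities. In scenario $s$, job $j$ has processing time $p_j^s\ge0$ and weight $w_j^s\ge0$; both are zero if the job is absent. The jobs are assigned to machines in advance. Once the scenario is known, each machine sequences its jobs optimally. We write $Pm/\mathrm{scen}/\sum w_jC_j$ for the problem of minimizing the expected total weighted completion time. We also consider two side constraints. A *conflict* forbids two given jobs to share a machine [3], and a *capacity* $q$ limits the number of jobs on each machine.

Skutella [19] treated two machines and one scenario as a Max-Cut problem and obtained the ratio $1.122$ from the SDP algorithm of Goemans and Williamson [9]. Yang, Ye and Zhang [21] perturbed the rounding by Gaussian noise. They obtained $1.0729$, and $1.1626$ with a capacity. Dynamic programming gives a fully polynomial approximation scheme for their problem [20], so these results do not show how far the SDP method can go, or whether it is needed.

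With arbitrarily many scenarios there is no approximation scheme unless P = NP. Bosman et al. [5] studied the case in which a scenario is a subset of a fixed set of unweighted jobs. They gave the ratio $\frac32-\frac1{2m}$ and showed that the ratio $1.011$ is NP-hard on two machines. Known tools narrow the two-machine gap but do not close it. The analysis in [21] is linear in the data, so $1.0729$ carries over to scenarios, and the Max-Cut hardness of [12] gives about $1.05$ under the UGC.

In this paper we close the gap for every fixed $m$, under the UGC. The threshold $\alpha_m$ is given by formula (3) below (Theorems 1–3). It is determined by just two kinds of scenario: $k$ unit jobs, and $k$ large groups of unit jobs, where $k=4$ for $m=2$ and $k=m$ otherwise. For two machines, $1.06<\alpha_2<1.0605$. This value is approached by the rounding of [21], once triangle inequalities are added and the noise distribution is optimized. The main new tool is a copositivity inequality (Lemma 3), which handles a whole scenario at once, whatever its size.

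The same inequality gives the exact threshold for two machines with conflicts,

$$\beta=\max_{-1\le x\le1}\frac{3+\frac2\pi\arcsin x}{3+x}=1.0954\ldots$$

(Theorem 4). Adding the capacity $q=n/2$ makes that problem strictly harder (Theorem 5). We do not determine the threshold under a binding capacity, nor the minimizer in (3) for $m\ge3$.

All our hardness results assume the UGC [11]. A proof of it was recently announced [17], but we keep it as an explicit hypothesis. Raghavendra's theorem [18] shows that an SDP is optimal when scenarios have bounded size, without identifying the ratio or the worst scenarios. Our two-machine rounding belongs to the RPR² family of Feige and Langberg [7], which extends outward rotation [22]. Matching such a rounding to a hardness result by minimax and Gaussian rearrangement is an idea of O'Donnell and Wu [16]; see also [6].

## 2 Preliminaries

For an assignment, let $\sigma_{ij}=1$ if jobs $i$ and $j$ share a machine, and $\sigma_{ij}=0$ otherwise. By Smith's rule its cost is

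$$Z(\sigma)=\mathrm E_s\Big[\sum_j w_j^sp_j^s+\sum_{i<j}\min\{w_i^sp_j^s,\,w_j^sp_i^s\}\,\sigma_{ij}\Big].$$

We use this formula for fractional $\sigma$ too. The following decomposition is standard; see [2].

**Lemma 1** *$Z$ is a nonnegative combination of finitely many functions*

$$Z_a(\sigma)=\sum_ja_j^2+\sum_{i<j}a_ia_j\sigma_{ij},\qquad a\ge0,\quad\sum_ja_j=1.\tag{1}$$

**Proof.** Fix a scenario. For $t>0$, let $a_j(t)=p_j$ if $w_j>tp_j$, and $a_j(t)=0$ otherwise. Then $\int_0^\infty a_i(t)a_j(t)\,dt=\min\{w_ip_j,w_jp_i\}$ for all $i,j$, including $i=j$. The vector $a(t)$ takes finitely many values, and the nonzero ones can be normalized. ■

Throughout, $Q=\sum_ja_j^2$.

Let $\Delta_m$ be the set of probability vectors in $\mathbb R^m$. For a measurable map $r:\mathbb R^d\to\Delta_m$, put

$$P_r(\rho)=\mathrm E\langle r(z),r(z')\rangle,$$

where $z,z'$ are standard Gaussian vectors with correlation $\rho$. A *scheme* is a finite probability distribution over such maps, in any dimensions. Its *collision function* $P$ is the average of the $P_r$. The Hermite expansion gives $P(\rho)=\sum_{l\ge0}c_l\rho^l$ with all $c_l\ge0$.

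Let $k=4$ if $m=2$, let $k=m$ if $m\ge3$, and let $\tau=1/(k-1)$. Define

$$A(P)=\frac{m\,\big(2+(k-1)P(-\tau)\big)}{k+m},\qquad B(P)=\frac mk\big(P(1)+(k-1)P(-\tau)\big),\tag{2}$$

and

$$\alpha_m=\inf_{\text{schemes}}\ \max\{A(P),B(P)\}.\tag{3}$$

We will use Borell's theorem [4]. If $h_1,h_2:\mathbb R^d\to[0,1]$ have Gaussian means $\Phi(t_1),\Phi(t_2)$ and $0\le\rho\le1$, then

$$\mathrm E\,h_1(z)h_2(z')\le\Pr[z_1\le t_1,\ z_1'\le t_2].\tag{4}$$

Here $\Phi$ is the standard normal distribution function.

## 3 Approximation Algorithm for $Pm/\mathrm{scen}/\sum w_jC_j$

We use the relaxation of Frieze and Jerrum [8], with triangle inequalities added when $m=2$:

$$\text{(SDP)}\qquad\begin{aligned}&\text{Minimize}&&Z(\sigma)\\&\text{subject to}&&\sigma_{ij}=\tfrac1m\big(1+(m-1)X_{ij}\big)\ge0,\quad X_{jj}=1,\quad X\succeq0,\\&&&X_{ij}+X_{jl}+X_{il}\ge-1\ \text{ for distinct }i,j,l\quad(\text{if }m=2).\end{aligned}$$

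Representing the machines by the vertices of a regular simplex shows that every assignment is feasible. The algorithm takes a scheme as a parameter.

**Algorithm G**

1. **SDP Solving:** Compute a solution $(\sigma,X)$ of (SDP) and unit vectors $v_j\in\mathbb R^n$ with $\langle v_i,v_j\rangle=X_{ij}$.
2. **Projection:** Draw a map $r:\mathbb R^d\to\Delta_m$ from the scheme, and a $d\times n$ matrix $G$ of independent standard Gaussians.
3. **Randomized Rounding:** Independently for each job $j$, choose its machine from the distribution $r(Gv_j)$. ■

Distinct jobs $i,j$ share a machine with probability $\hat\sigma_{ij}=P(X_{ij})$, so the expected cost is $Z(\hat\sigma)$. By Lemma 1, it suffices to compare $Z_a(\hat\sigma)$ with $Z_a(\sigma)$.

Write $Z_a(\sigma)=Q+W$, where $W\ge0$. From $X\succeq0$ we get $Q+2W=a^T\sigma a\ge1/m$. Hence

$$\sum_{i<j}a_ia_j=\frac{1-Q}2\le\frac{m-1}2\,Q+mW.\tag{5}$$

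**Remark.** By (5), an error of $\zeta$ in every $\hat\sigma_{ij}$ changes the cost by at most $m\zeta Z(\sigma)$. We may therefore replace each map of a fixed scheme by a finite step function close to it in $L^2$, and work with finite precision. These errors, and the error in solving (SDP), are absorbed in the constant $\delta$ below.

## 4 Analysis for Two Machines

For $m=2$, replace $r$ by $h=r_1-r_2\in[-1,1]$. Then $P=(1+F)/2$, where $F(\rho)$ is the average of $\mathrm E\,h(z)h(z')$ over the scheme, and

$$A=\frac{7+3F(-1/3)}6,\qquad B=1+\frac{F(1)+3F(-1/3)}4.$$

A *threshold scheme* is one in which every map has $d=1$ and $h(z)=\mathrm E\,\mathrm{sign}(z-T)$, for a symmetric random variable $T\in[-\infty,\infty]$. Each job then compares its projection with its own copy of $T$. The function $F$ of a threshold scheme is odd, and convex on $[0,1]$. The choice $T=0$ is hyperplane rounding, for which $F(\rho)$ equals

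$$f(\rho):=\tfrac2\pi\arcsin\rho.$$

A Gaussian $T$ gives the rounding of [21].

**Lemma 2** *For $m=2$, the infimum in (3) may be restricted to threshold schemes with $B\le A$. That is,*

$$\alpha_2=\tfrac76-\tfrac12\sup\big\{F(\tfrac13):\ \text{threshold schemes with }F(1)-F(\tfrac13)\le\tfrac23\big\}.\tag{6}$$

**Proof.** Replacing each $h$ by its odd part deletes the even terms of $F$. This increases neither $A$ nor $B$.

Next replace $h$ by the nondecreasing function of one Gaussian variable that has the same distribution. This function is odd almost everywhere, so it has the form $\mathrm E\,\mathrm{sign}(z-T)$. The value $F(1)$ is unchanged. By (4), applied to pairs of upper level sets of $h$, the value $F(1/3)=-F(-1/3)$ does not decrease.

Finally, the power series shows that $B\ge1$. If $B>A$, mix the scheme with $h=0$, which has $A=7/6$ and $B=1$, until the two values agree. This does not increase $B$. For odd $F$, the condition $B\le A$ is the constraint in (6). ■

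Call a function $Y:[-1,1]\to\mathbb R$ *admissible* if there is a $\kappa\ge1$ such that, for all $x$,

$$Y(x)\ge\max\big\{-1,\ \min\{1,\ -\tfrac13+\kappa(x+\tfrac13)\}\big\}.\tag{7}$$

**Lemma 3** *Let $X$ be feasible for (SDP) with $m=2$, and let $Y$ be admissible. Then every $a\ge0$ satisfies*

$$\sum_ja_j^2+\sum_{i\ne j}a_ia_jY(X_{ij})\ge0.$$

**Proof.** We may assume equality in (7). Let $\mathbf Y$ be the matrix with unit diagonal and off-diagonal entries $Y(X_{ij})$. Suppose that the minimum $\nu$ of $a^T\mathbf Ya$ over probability vectors is negative.

As in Motzkin and Straus [15], take a minimizer of smallest support, and discard the indices outside the support. At least two remain. Order them so that $a_1\ge a_2\ge\cdots$. Optimality gives $(\mathbf Ya)_i=\nu$ for every $i$.

If $Y(X_{ij})=1$ for some $i\ne j$, moving all the mass of $j$ to $i$ would preserve the value and shrink the support. So all off-diagonal entries are below $1$. Put $H_{ij}=Y(X_{ij})+\frac13$. Then

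$$H_{ij}\ge-\tfrac23,\qquad H_{ij}\ge\kappa(X_{ij}+\tfrac13),\qquad \nu=\frac{4a_i-1}3+\sum_{j\ne i}a_jH_{ij}.\tag{8}$$

Let $b=a_1+a_2$. We distinguish two cases.

*Case 1.* $b\ge\frac12$. The triangle inequalities give $H_{1j}+H_{2j}\ge-H_{12}$ for $j>2$. Adding the equations in (8) for $i=1,2$, we get

$$2\nu\ge\frac{4b-2}3+bH_{12}-(1-b)H_{12}=(2b-1)\big(\tfrac23+H_{12}\big)\ge0.$$

*Case 2.* $b<\frac12$. Then $Q\le\frac14$. This is clear if $a_1\le\frac14$, and otherwise

$$Q\le a_1^2+(\tfrac12-a_1)(1-a_1)=\tfrac14+2(a_1-\tfrac14)(a_1-\tfrac12)\le\tfrac14.$$

Averaging the equations in (8) with weights $a_i$, we get

$$\nu\ge\frac{4Q-1}3+\kappa\Big(a^TXa-Q+\frac{1-Q}3\Big)=\kappa\,a^TXa+\frac{(\kappa-1)(1-4Q)}3\ge0.$$

Both cases contradict $\nu<0$. ■

**Theorem 1** *For every $\delta>0$, Algorithm G with a suitable threshold scheme is a randomized $(\alpha_2+\delta)$-approximation algorithm for $P2/\mathrm{scen}/\sum w_jC_j$. Moreover, $1.06<\alpha_2<1.0605$.*

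**Proof.** The numerical bounds are Lemma 7 in the Appendix. By Lemma 2, there is a threshold scheme with

$$B\le A=1+\varepsilon\le\min\{1.061,\ \alpha_2+\delta/2\}.$$

From (1),

$$4Z_a(\sigma)=1+3Q+\sum_{i\ne j}a_ia_jX_{ij},\qquad4Z_a(\hat\sigma)=1+3Q+\sum_{i\ne j}a_ia_jF(X_{ij}).$$

Put $y(x)=\varepsilon+(1+\varepsilon)x-F(x)$. Since $1=Q+\sum_{i\ne j}a_ia_j$,

$$4\big[(1+\varepsilon)Z_a(\sigma)-Z_a(\hat\sigma)\big]=4\varepsilon Q+\sum_{i\ne j}a_ia_j\,y(X_{ij}).\tag{9}$$

The function $y/(4\varepsilon)$ is admissible (Lemma 8 in the Appendix). By Lemma 3, the right side of (9) is nonnegative. ■

## 5 The General Case

For $m\ge3$ we have $\tau=1/(m-1)\le1/2$, and a linear bound on $P$ is enough. Using the signs of the coefficients $c_l$ in this way goes back to [8].

**Theorem 2** *For every fixed $m\ge3$ and $\delta>0$, Algorithm G with a suitable scheme is a randomized $(\alpha_m+\delta)$-approximation algorithm for $Pm/\mathrm{scen}/\sum w_jC_j$.*

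**Proof.** We claim that each power $\rho^l$ lies below its chord over $[-\tau,1]$. For $l=1$ and for even $l$, this is convexity.

For odd $l\ge3$, the slope of the chord satisfies

$$\frac{1+\tau^l}{1+\tau}\ge l\tau^{l-1}.$$

For $l=3$ this reads $(1+\tau)(1-2\tau)\ge0$. For $l\ge5$ the left side is at least $2/3$ and the right side is at most $5/16$. So the chord lies above the tangent at $-\tau$, and by concavity it lies above $\rho^l$ on $[-\tau,0]$. Convexity on $[0,1]$ completes the claim.

Let $\psi=P(-\tau)\ge0$. Since all $c_l\ge0$ and $X_{ij}=(1-\sigma_{ij})(-\tau)+\sigma_{ij}$, we obtain

$$\hat\sigma_{ij}\le\psi+(P(1)-\psi)\sigma_{ij}.$$

By (5),

$$Z_a(\hat\sigma)\le Q+\psi\Big(\frac{m-1}2Q+mW\Big)+(P(1)-\psi)W=A\,Q+B\,W.$$

This is at most $\max\{A,B\}\,Z_a(\sigma)$. ■

**Remark.** Adding independent Gaussian noise to the projections turns $P(\rho)$ into $P(\theta\rho)$, for any $\theta\in[0,1]$. Choosing the largest of $m$ Gaussian coordinates gives $c_0=1/m$ and $c_1>0$. With small $\theta$ this yields $A=\frac32-\frac1{2m}-\frac12c_1\theta+O(\theta^2)$ and $B=1+O(\theta^2)$. Hence $\alpha_m<\frac32-\frac1{2m}$ for every $m$.

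For $m=3$, the rounding of [10] has

$$P(\rho)=\tfrac13+\tfrac3{4\pi^2}\big(\arccos^2(-\rho)-\arccos^2(\rho/2)\big).$$

Taking $\theta=0.93$ gives $\alpha_3<1.176$.

## 6 The Matching Lower Bound

We follow the long-code method of Khot, Kindler, Mossel and O'Donnell [12]. A *unique game* is a bipartite graph on $U\cup V$, regular on the side $U$, with a permutation $\pi_{uv}$ of $[R]$ on each edge. A labeling $\ell:U\cup V\to[R]$ satisfies $uv$ if $\pi_{uv}(\ell(v))=\ell(u)$. The *value* of the game is the largest fraction of edges that a labeling satisfies. The UGC [11, 13] states that for every $\delta_0>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\delta_0$ from value at most $\delta_0$.

Let $\Omega$ be a finite probability space with full support. For $g:\Omega^R\to\Delta_m$ with orthogonal (Efron–Stein) decomposition $g=\sum_Sg_S$, put

$$P_g(\rho)=\sum_S\rho^{|S|}\|g_S\|^2,\qquad I_i^D(g)=\sum_{S\ni i,\ |S|\le D}\|g_S\|^2.$$

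Given maps $f_v:\Omega^R\to\Delta_m$ for $v\in V$, let $g_u(x)$ be the average of $f_v(x\circ\pi_{uv})$ over the neighbors $v$ of $u$. Here $(x\circ\pi)_i=x_{\pi(i)}$.

**Lemma 4** *Fix $\Omega$, $m$ and $\zeta>0$. Suppose that the value of the game is small enough in terms of these three. Then for any maps $f_v$, and for all but a $\zeta$ fraction of $u\in U$, there is a map $r:\mathbb R^d\to\Delta_m$ with*

$$\|\mathrm Er-\mathrm Eg_u\|\le\zeta,\qquad P_r(1)\le P_{g_u}(1)+\zeta,\qquad|P_r(\rho)-P_{g_u}(\rho)|\le\zeta\ \text{ for }|\rho|\le\tfrac12.$$

**Proof.** For $g:\Omega^R\to\Delta_m$, write $\sum_S(1-\gamma)^{|S|}g_S$ as a multilinear polynomial in orthonormal bases of the mean-zero functions of each coordinate. Substitute independent standard Gaussians for the basis functions, and call the result $\tilde g$.

The invariance principle [14, Section 3] gives the following. For all $\gamma,\zeta'>0$ there are $\xi>0$ and $D$, independent of $R$, such that if $\max_iI_i^D(g)\le\xi$, then each coordinate of $\tilde g$ has mean squared distance at most $\zeta'$ from $[0,1]$.

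Assume this influence bound. The coordinates of $\tilde g$ sum to $1$, so its distance from $\Delta_m$ is at most twice the sum of their negative parts. Its projection $r$ onto $\Delta_m$ therefore satisfies $\|r-\tilde g\|_2\le2m\sqrt{\zeta'}$. It follows that $\|\mathrm Er-\mathrm Eg\|\le2m\sqrt{\zeta'}$ and

$$|P_r(\rho)-P_g((1-\gamma)^2\rho)|\le4m\sqrt{\zeta'}.$$

Also $P_g((1-\gamma)^2)\le P_g(1)$, and $|P_g((1-\gamma)^2\rho)-P_g(\rho)|\le\gamma$ for $|\rho|\le\frac12$. So $r$ is as required when $\gamma$ and $\zeta'$ are small.

Now suppose that more than a $\zeta$ fraction of the $u$ have $I_i^D(g_u)>\xi$ for some $i$. Label each such $u$ by its $i$. By convexity, at least a $\xi/2$ fraction of its neighbors $v$ have $I^D_{\pi_{uv}^{-1}(i)}(f_v)\ge\xi/2$. Each $f_v$ has at most $2D/\xi$ coordinates of influence at least $\xi/2$; label $v$ by a random one, if there is any. In expectation this satisfies at least a $\zeta\xi^2/(4D)$ fraction of the edges, which is impossible if the value is smaller. ■

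**Theorem 3** *Assume the UGC. For every fixed $m\ge2$ and $\delta>0$, it is NP-hard to approximate $Pm/\mathrm{scen}/\sum w_jC_j$ within $\alpha_m-\delta$. This holds even if every scenario is a set of jobs of unit length and weight, and the scenarios, listed with repetitions, are equally likely.*

**Proof.** The pairs $(A,B)$ of all schemes form a convex set, which misses the open quadrant $\{A<\alpha_m,\ B<\alpha_m\}$. By separation there is a $\lambda\in[0,1]$ with

$$\lambda A(P_r)+(1-\lambda)B(P_r)\ge\alpha_m\quad\text{for every map }r.\tag{10}$$

Fix a small $\zeta>0$. Constants in $O(\cdot)$ depend only on $m$. At a loss of $\zeta$ in (10), take $\lambda$ rational. Then choose a large integer $M_0$, a still larger integer $K$, and finally a small $\delta_0$.

Let $\Omega=[m]$ with the uniform measure. Given a unique game, create one job for each triple $(v,x,c)\in V\times[m]^R\times[K]$. A *scenario of width $M$* is drawn as follows.

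1. Choose $u\in U$ uniformly.
2. Choose strings $x^1,\ldots,x^k\in[m]^R$. Independently for each $i$, the word $(x_i^1,\ldots,x_i^k)$ is uniform among the words containing each symbol exactly $k/m$ times.
3. For each $l\le k$, list $M$ jobs $(v,x^l\circ\pi_{uv},c)$. Each uses a fresh uniform neighbor $v$ of $u$ and a fresh uniform $c$.

The scenario is the set of listed jobs. If no job is listed twice, its cost is $kM$ plus the number of listed pairs that share a machine. Repetitions change the expectation of this quantity by at most $(kM)^4/K$, which is at most $\zeta$ for $M\le M_0$. An evenly divided list costs

$$L_M=\frac{kM(kM+m)}{2m}.$$

Use the widths $1$ and $M_0$ with probabilities proportional to $\lambda/L_1$ and $(1-\lambda)/L_{M_0}$. A list of polynomially many equally likely scenarios realizes this distribution. Up to a constant factor, the objective is

$$Z'=\lambda\,\frac{\mathrm E[\text{cost at width }1]}{L_1}+(1-\lambda)\,\frac{\mathrm E[\text{cost at width }M_0]}{L_{M_0}}.$$

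*Case 1.* A labeling $\ell$ satisfies at least a $1-\delta_0$ fraction of the edges. Put job $(v,x,c)$ on machine $x_{\ell(v)}$. With probability at least $1-kM\delta_0$, all edges used in step 3 are satisfied. Then the $l$-th group goes to machine $x^l_{\ell(u)}$, and the list is evenly divided. Thus $Z'\le1+O(\zeta)$.

*Case 2.* The value is at most $\delta_0$. Take any assignment, and let $f_v(x)$ be the distribution of the machine of $(v,x,c)$ for uniform $c$. Given $u$ and the strings, the machines of the listed jobs are independent, with distribution $g_u(x^l)$ in group $l$.

For $l\ne l'$, the symbols $x_i^l$ and $x_i^{l'}$ agree with probability $(k/m-1)/(k-1)$. By symmetry, the transition matrix between them multiplies mean-zero functions by $-\tau$. Hence $\mathrm E\langle g_u(x^l),g_u(x^{l'})\rangle=P_{g_u}(-\tau)$. Up to $\zeta$, the expected cost at width $M$ is therefore

$$\mathrm E_u\Big[kM+k\binom M2P_{g_u}(1)+\binom k2M^2P_{g_u}(-\tau)\Big].$$

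Divided by $L_M$, the bracket equals $A(P_{g_u})$ for $M=1$, and $B(P_{g_u})+O(1/M_0)$ for $M=M_0$. Lemma 4 and (10) give $Z'\ge\alpha_m-O(\zeta)$.

For small $\zeta$, an $(\alpha_m-\delta)$-approximation distinguishes the two cases. ■

**Remark.** The assignment in Case 1 puts exactly $n/m$ jobs on each machine. So Theorem 3 remains true under any capacity $q\ge n/m$.

## 7 Conflicts and Capacity Constraints

In this section $m=2$, and the machines are named $+1$ and $-1$. The conflict graph is bipartite, since otherwise no schedule exists. We first show that conflicts allow one scenario to simulate many.

**Lemma 5** *Let $k\in\{2,3\}$ and $\zeta>0$ be fixed. Suppose we are given variables $y_v\in\{\pm1\}$, integers $b_v$ in unary, and a nonempty list of $k$-tuples of variables. In polynomial time one can construct a one-scenario instance with conflicts, whose conflict-free assignments correspond to the vectors $y$, such that:*

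*(a) the numbers of jobs on machines $+1$ and $-1$ differ by $\sum_vb_vy_v$;*

*(b) after scaling, the cost is within $\zeta$ of the average of $k^2+(\sum_{v\in e}y_v)^2$ over the tuples $e$.*

**Proof.** Number the tuples $e=1,\ldots,E$. Let $M$ be a large constant and $\Lambda=(kME)^2$. Give each variable $v$ an anchor job of zero length and weight, and denote its machine by $-y_v$. For each entry $v$ of tuple $e$, create $M$ jobs of length $\Lambda^e$ and weight $\Lambda^{-e}$, each in conflict with the anchor of $v$. These numbers have polynomially many bits.

The terms of $Z$ within tuple $e$ add up to

$$\frac{M^2}4\Big(k^2+\big(\sum_{v\in e}y_v\big)^2\Big)+\frac{kM}2.$$

Two jobs from different tuples contribute at most $1/\Lambda$, so all such pairs together contribute at most $1$. Dividing by $M^2E/4$ proves (b).

For (a), attach further jobs of zero length and weight to either side of the component of $v$, until its two sides differ by $b_v$. ■

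The zeros in this construction can be replaced by sufficiently small positive numbers.

**Theorem 4** *For every $\delta>0$, the problem $P2/\mathrm{scen}/\sum w_jC_j$ with conflicts has a randomized $(\beta+\delta)$-approximation algorithm. Under the UGC, the ratio $\beta-\delta$ is NP-hard, even for one scenario.*

**Proof.** Add to (SDP) the constraint $X_{ij}=-1$ for each conflict, and use hyperplane rounding. This respects all conflicts. Identity (9) holds with $F=f$ and $\varepsilon=\beta-1$. By Lemma 8, $y/(2\varepsilon)$ is admissible. By Lemma 3, the right side of (9) is at least $2\varepsilon Q\ge0$.

For the lower bound we use the following result of [12, 14]. Under the UGC, for all $\rho\in(-1,0)$ and $\zeta>0$, it is NP-hard to distinguish multigraphs in which the minimum over $y$ of the edge average of $y_uy_v$ is at most $\rho+\zeta$ from those in which it is at least $f(\rho)-\zeta$.

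Apply Lemma 5 to the edges. Since $4+(y_u+y_v)^2=2(3+y_uy_v)$, the resulting gap tends to $(3+f(\rho))/(3+\rho)$ as $\zeta\to0$. The maximum $\beta$ of this expression is attained at $\rho\approx-0.814$. ■

The next reduction uses biased long codes, as Austrin and Stanković [1] did for Max-Cut with a cardinality constraint.

**Theorem 5** *Assume the UGC. With conflicts and the capacity $q=n/2$, it is NP-hard to approximate the total weighted completion time on two machines within $1.1$. This holds even for one scenario, and even if a feasible schedule is supplied.*

**Proof.** Let $\Omega=\{\pm1\}$, where $+1$ has probability $1/3$. Given a unique game, introduce a variable $y_{v,x}$ for each $v\in V$ and $x\in\Omega^R$, with

$$b_{v,x}=\deg(v)\,3^R\Pr[x].$$

Add one variable $y_0$ with $b_0=\frac13\sum b_{v,x}$. All these numbers are integers of polynomial size.

To form a triple, choose $u\in U$ and strings $x^1,x^2,x^3$ such that, in each coordinate, exactly one of the strings has $+1$. Choose three neighbors $v_l$ of $u$, and take the variables indexed by $(v_l,x^l\circ\pi_{uv_l})$. List the triples for all these choices, and apply Lemma 5.

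By symmetry of the machines, assume $y_0=1$. The capacity constraint then says that the variables $y_{v,x}$ equal to $+1$ carry exactly one third of the weight $\sum b_{v,x}$. For any labeling $\ell$, the choice $y_{v,x}=x_{\ell(v)}$ is thus feasible. The cost of a triple in Lemma 5(b) is $6$ plus $4$ times the number of its agreeing pairs. If $\ell$ satisfies a $1-\delta_0$ fraction of the edges, the average cost is at most $10+24\delta_0$.

Now suppose that the value is at most $\delta_0$, and take any feasible $y$. Let $f_v(x)\in\Delta_2$ be the point mass at $y_{v,x}$. Let $\mu_u$ be the mean of the coordinate $+1$ of $g_u$. Feasibility gives $\mathrm E_u\mu_u=1/3$. Two of the strings have correlation $-1/2$ in each coordinate, so the average cost is

$$6+12\,\mathrm E_uP_{g_u}(-\tfrac12).$$

Let $\Gamma(\mu)=\Pr[z\le t,\ z'\le t]$, where $t=\Phi^{-1}(\mu)$ and $z,z'$ are standard Gaussians with correlation $-1/2$. Consider a map $r:\mathbb R^d\to\Delta_2$ whose coordinate $r_1$ has mean $\mu$. Applying (4) to $r_1(z)$ and $1-r_1(-z)$, with correlation $1/2$, gives

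$$P_r(-\tfrac12)\ge1-2\mu+2\Gamma(\mu).$$

Since $\Gamma'(\mu)=2\Phi(\sqrt3\,t)$, the function $\Gamma$ is convex and Lipschitz. For small $\delta_0$, Lemma 4 and Jensen's inequality show that the average cost is at least $10+24\,\Gamma(1/3)-O(\zeta)$.

For $\mu=1/3$ we have $|t|>0.43$. The derivative of the bivariate normal distribution function with respect to the correlation is its density. Hence

$$\Gamma(\tfrac13)=\frac19-\int_0^{1/2}\frac{e^{-t^2/(1-u)}}{2\pi\sqrt{1-u^2}}\,du\ge\frac19-\frac{e^{-0.43^2}}{12}>0.0418.$$

As $\zeta,\delta_0\to0$, the gap tends to $1+2.4\,\Gamma(1/3)>1.1$. ■

The guarantee in [21] is worse for $q=n/2$ than for $q=n$. Theorems 4 and 5 show that, in the presence of conflicts and under the UGC, some such loss is inherent in the problem.

## 8 Appendix

Throughout, $F$ belongs to a threshold scheme, and $\eta=1-\frac\pi2F'(0)$.

**Lemma 6** *We have $0\le\eta\le1$, and for $0\le x<1$,*

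$$f'(x)\Big(1-\frac\eta{1-x^2}\Big)\le F'(x)\le f'(x)\Big(1-\frac\eta{1+x}\Big).$$

*Consequently,*

$$f(x)-\frac{2\eta}\pi\frac x{\sqrt{1-x^2}}\le F(x)\le f(x)-\frac{2\eta}\pi\Big(1-\sqrt{\frac{1-x}{1+x}}\Big),$$

*and in particular*

$$0.21634-0.2251\,\eta\le F(\tfrac13)\le0.21635-0.1864\,\eta.\tag{11}$$

**Proof.** The claims are linear in the scheme, so consider a single $T$, with an independent copy $T'$. Differentiating with respect to the correlation gives

$$F'(x)=f'(x)\,\mathrm E\exp\Big(-\frac{T^2+T'^2-2xTT'}{2(1-x^2)}\Big),$$

where infinite thresholds contribute zero. Put $J=e^{-(T^2+T'^2)/2}\in[0,1]$, so that $\mathrm EJ=1-\eta$.

By the symmetry of $T$ and $\cosh\ge1$, the expectation is at least $\mathrm EJ^{1/(1-x^2)}$. By $2TT'\le T^2+T'^2$, it is at most $\mathrm EJ^{1/(1+x)}$. Bernoulli's inequality gives the bounds on $F'$, and integration gives the rest. ■

**Lemma 7** $1.06<\alpha_2<1.0605$.

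**Proof.** Let $\varphi_0=1/\sqrt{2\pi}$. For the upper bound, take $T$ uniform on $[-s,s]$ with $s=0.23$. Then $\eta\le\mathrm ET^2=s^2/3$, so $F(1/3)>0.21236$ by (11). Also,

$$1-F(1)\ge\varphi_0\int_{-s}^s\Big(1-\frac{z^2}{s^2}\Big)\Big(1-\frac{z^2}2\Big)dz=\varphi_0\Big(\frac{4s}3-\frac{2s^3}{15}\Big)>0.1216.$$

The constraint in (6) holds, and $\alpha_2\le\frac76-0.10618<1.0605$.

For the lower bound, first consider a single $T$. Define $v\in[0,1]$ by $v^2=1-\mathrm Ee^{-T^2/2}$. Then $\eta=2v^2-v^4$ and $\mathrm E\big[|z|(1-|h(z)|)\big]=2\varphi_0v^2$. For every $s>0$, maximizing over $|h|\le1$ shows that

$$\tfrac s2(1-h^2)-|z|(1-|h|)\le\tfrac s2\big(1-|z|/s\big)_+^2.$$

Taking expectations gives $1-F(1)\le\varphi_0(4v^2/s+2s/3)$. Optimizing $s$ gives $1-F(1)\le1.303\,v$.

If $v\le0.18$, then $3.6\eta\ge7.083v^2\ge1.303v-0.06$. If $v\ge0.18$, then $3.6\eta\ge1.275v\ge1.303v-0.06$. Thus

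$$1-F(1)\le0.06+3.6\,\eta,$$

and by linearity this holds for every threshold scheme.

On the other hand, the constraint in (6) and inequality (11) give $1-F(1)\ge0.11698+0.1864\,\eta$. Hence $\eta\ge0.0166$, so $F(1/3)\le0.2133$. By (6), $\alpha_2>1.06$. ■

**Lemma 8** *Let $y(x)=\varepsilon+(1+\varepsilon)x-F(x)$. Then $y/c$ is admissible in each of the following cases:*

*(a) $B\le A=1+\varepsilon\le1.061$ and $c=4\varepsilon$;*

*(b) $F=f$, $\varepsilon=\beta-1$ and $c=2\varepsilon$.*

**Proof.** In case (a), $F(1/3)=\frac13-2\varepsilon$ and $F(1)\le1-2\varepsilon$. By (11), $\varepsilon>0.0584$ and $\eta<0.03$. In case (b), $\eta=0$ and $0.095<\varepsilon<0.096$.

The function $y$ is convex on $[-1,0]$ and concave on $[0,1]$. Let $\ell$ be its tangent line at $-1/3$. We check five facts.

*(i) $y(-1/3)\ge-c/3$.* In (a), equality holds. In (b), the claim is $\frac43\varepsilon\ge\frac13-f(\frac13)$, and the right side is below $0.117$.

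*(ii) $y'(-1/3)\ge c$.* Indeed, $y'(-1/3)\ge1-f'(1/3)>0.32>c$.

*(iii) $y(1/2)\ge\ell(1/2)$.* By Lemma 6, the difference is

$$\tfrac56F'(\tfrac13)-F(\tfrac12)-F(\tfrac13)\ge0.013-0.18\,\eta>0.$$

*(iv) $y(1/2)\ge c$ and $y(1)\ge c$.* In both cases, $y(1/2)\ge\frac16+\frac32\varepsilon\ge c$ and $y(1)=1+2\varepsilon-F(1)\ge c$.

*(v) $y\ge-c$ on $[-1,0]$.* In (b), this is the definition of $\beta$. In (a), we need $(1+\varepsilon)x-F(x)\le5\varepsilon$ on $[0,1]$. Lemma 6 gives $F'(0.85)>1.07$, so by concavity it suffices to treat $x\le0.85$. The maximum of $x-f(x)$ is attained at $x=\sqrt{1-4/\pi^2}$ and is below $0.2106$. Therefore

$$(1+\varepsilon)x-F(x)\le0.85\varepsilon+0.2106+1.03\,\eta\le0.85\varepsilon+0.2415\le5\varepsilon.$$

By convexity, $y\ge\ell$ on $[-1,0]$. By concavity and (iii), the same holds on $[0,\frac12]$. By concavity and (iv), $y\ge c$ on $[\frac12,1]$. Together with (i), (ii) and (v), this gives (7) with $\kappa=y'(-1/3)/c$. ■
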